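\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\fdd}{\mathrm{f.d.d.}}
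\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Da}{\ensuremath{(\mathrm{D}_\alpha)}}
\DeclareMathOperator{\Rea}{Re}

\title{\textbf{Scaling Limits of Tempered Linear Processes with Polynomially Bounded Filters: Rigidity and Its Failure}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which processes are limits of partial sums of
\[
X_{N,n}=\sum_{j=0}^{\infty}\e^{-\lambda_Nj}a_j\varepsilon_{n-j},
\qquad \lambda_N\to0,\quad N\lambda_N\to\lambda\in(0,\infty],
\]
when the filter $\{a_j\}$ is only required to grow at most polynomially. Convergence is in finite-dimensional distributions, and limits are assumed stochastically continuous and nondeterministic. If the i.i.d.\ innovations have a finite moment of some order $p>1$, then every limit is, up to a deterministic function, a tempered fractional stable motion of the second kind when $\lambda<\infty$ and a stable L\'evy motion when $\lambda=\infty$. No regular variation is assumed of the filter, the tails or the normalization. For $\lambda<\infty$ and centered innovations attracted to an $\alpha$-stable law with $1<\alpha\le2$, we find necessary and sufficient conditions on the filter for convergence under a regularly varying normalization, and for second-order convergence jointly with the innovations. The moment threshold $1$ cannot be lowered. For $\lambda<\infty$ and innovations attracted to a stable law with $\alpha<1$, every stochastically continuous symmetric $\alpha$-stable process that has stationary increments and starts at zero is a limit.
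\end{abstract}

\section{Introduction}
\label{sec:introduction}

A limit theorem for the partial sums of a linear process $\sum_ja_j\varepsilon_{n-j}$ usually starts by prescribing the decay of the filter and the tails of the innovations. Summable filters with nonzero sum give L\'evy motions, and power-law filters give fractional motions; see \citet{Davydov1970}, \citet{Astrauskas1983} and \citet{KasaharaMaejima1988}. The intermediate filter $\ell(j)/j$, with $\ell$ slowly varying, was treated by \citet{Xu2025}.

The theory of exponential tempering has grown in the same way. \citet{MeerschaertSabzikar2016} introduced tempered fractional stable motion, and \citet{SabzikarSurgailis2018b} introduced a different process, said to be of the second kind (TFSM~II). For filters $\e^{-\lambda_Nj}a_j$ with $a_j$ asymptotic to a multiple of $j^{d-1}$, \citet[Theorem~4.3]{SabzikarSurgailis2018a} obtained TFSM~II under moderate tempering, $N\lambda_N\to\lambda\in(0,\infty)$, and a L\'evy motion under strong tempering, $N\lambda_N\to\infty$. \citet{Yu2026} observed that the non-summable filters $\ell(j)/j$ were missing from that theory. They give a L\'evy motion at first order and, unless the tempering is strong, a new logarithmically tempered process at second order.

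This leaves the question of whether other filters, or other innovations, give further limits. For sums of i.i.d.\ variables the corresponding question is answered by the stable laws and their domains of attraction. For a fixed stationary sequence, the theorem of \citet{Lamperti1962} shows that the limit is self-similar, which leaves a very large class even among stable processes \citep{SRMC1998}. A tempered process changes with $N$, so Lamperti's theorem does not apply, and its limit need not be self-similar.

We solve this converse problem for polynomially bounded filters under moderate and strong tempering, when the innovations have a moment of order greater than one. The known first-order limits are then the only stochastically continuous ones. We also show that the conclusion fails drastically for tail index below one. The following three assumptions are in force throughout.

\begin{assumption}[Innovations]
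\label{ass:innovations}
The variables $\{\varepsilon_j:j\in\Z\}$ are i.i.d., are not a.s.\ constant, and have a finite moment of some positive order.
\end{assumption}

\begin{assumption}[Polynomially bounded filter]
\label{ass:filter}
The real numbers $\{a_j:j\ge0\}$ satisfy $|a_j|\le C(1+j)^C$ for some $C<\infty$.
\end{assumption}

\begin{assumption}[Moderate or strong tempering]
\label{ass:tempering}
We have $\lambda_N>0$, $\lambda_N\to0$ and $N\lambda_N\to\lambda\in(0,\infty]$.
\end{assumption}

The series $X_{N,n}=\sum_{j\ge0}\e^{-\lambda_Nj}a_j\varepsilon_{n-j}$ then converges absolutely a.s. For $t\ge0$ put
\[
S_N(t)=\sum_{n=1}^{\floor{Nt}}X_{N,n},\qquad
E_N(t)=\sum_{n=1}^{\floor{Nt}}\varepsilon_n,\qquad
A(m)=\sum_{j=0}^ma_j .
\]
For a two-sided stable L\'evy motion $Z$ and a suitable function $g$, write
\[
Z[g](t)=\int_\R\{g(t-y)-g(-y)\}\,Z(\mathrm dy).
\]
For $d>-1$ and $\lambda<\infty$, the following functions are defined for $x>0$ and are set to zero for $x\le0$:
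\begin{align*}
h_{d,\lambda}(x)&=x^d\e^{-\lambda x}+\lambda\int_0^xu^d\e^{-\lambda u}\dd u,\\
G_{d,\lambda}(x)&=\int_1^xu^{d-1}\dd u+\int_0^x(\e^{-\lambda u}-1)u^{d-1}\dd u .
\end{align*}
If $Z$ has index $\alpha\in(1,2]$ and $d>-1/\alpha$, then $Z[h_{d,\lambda}]$ is TFSM~II with $H=d+1/\alpha$. In particular $Z[h_{0,\lambda}]=Z$. For $d\ne0$ we have $Z[G_{d,\lambda}]=(Z[h_{d,\lambda}]-Z)/d$, while $Z[G_{0,\lambda}]$ is the logarithmically tempered process of \citet{Yu2026}.

Our main result makes no domain-of-attraction assumption.

\begin{theorem}[Classification]
\label{thm:classification}
Let $\E|\varepsilon_0|^p<\infty$ for some $p>1$. Suppose that, for some numbers $b_N>0$ and deterministic functions $\mu_N$,
\[
\frac{S_N-\mu_N}{b_N}\xrightarrow{\fdd}Y,
\]
where $Y$ is stochastically continuous and not deterministic. Then there are $\alpha\in(1,2]$ and a centered $\alpha$-stable L\'evy motion $Z$ such that
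\[
Y-\E Y\overset{\fdd}{=}
\begin{cases}
Z[h_{d,\lambda}]\ \text{ for some }d>-1/\alpha,&\lambda<\infty,\\
Z,&\lambda=\infty.
\end{cases}
\]
\end{theorem}

We next identify the filters that lead to each limit. We say that \Da\ holds if $E_N(1)/B_N\to Z(1)$ in law for some $B_N>0$, where $Z$ is a nondegenerate strictly $\alpha$-stable L\'evy motion and $\alpha\ne1$. This means that $\varepsilon_0$ is in the domain of attraction of an $\alpha$-stable law, and is centered if $\alpha>1$. Under \Da, a real sequence $\{r_m\}$ is called \emph{negligible} if
\[
\frac1{B_N}\sum_{m=1}^Nr_m\varepsilon_m\xrightarrow{\Pp}0 .
\]
Every null sequence is negligible. If $B_N$ is a multiple of $N^{1/\alpha}$, negligibility means that $N^{-1}\sum_{m\le N}|r_m|^\alpha\to0$.

\begin{theorem}[First-order criterion]
\label{thm:first}
Assume \Da\ with $1<\alpha\le2$, and let $\lambda<\infty$. The following are equivalent.
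\begin{enumerate}[label=(\roman*)]
\item For some regularly varying sequence $b_N>0$, the finite-dimensional distributions of $S_N/b_N$ converge to those of a stochastically continuous, nondeterministic process.
\item For some $d>-1/\alpha$, a sign $\varsigma=\pm1$, a slowly varying $\ell>0$ and a negligible $\{r_m\}$,
\begin{equation}
A(m)=\varsigma\,m^d\ell(m)(1+r_m),\qquad m\ge1.
\label{eq:firstcondition}
\end{equation}
\end{enumerate}
Under (ii), $S_N/(B_NN^d\ell(N))\xrightarrow{\fdd}\varsigma Z[h_{d,\lambda}]$.
\end{theorem}

\begin{theorem}[Second-order criterion and classification]
\label{thm:second}
Assume \Da\ with $1<\alpha\le2$, and let $\lambda<\infty$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For some $b_N>0$ and $c_N\in\R$,
\[
\Bigl(\frac{E_N}{B_N},\frac{S_N-c_NE_N}{b_N}\Bigr)\xrightarrow{\fdd}(Z,Y),
\]
where $Y$ is stochastically continuous and is not a constant multiple of $Z$.
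\item For some $d>-1/\alpha$, $A_*\in\R$, a sign $\varsigma$, a slowly varying $\ell>0$ and a negligible $\{r_m\}$,
\begin{equation}
A(m)=A_*+\varsigma\sum_{j=1}^mj^{d-1}\ell(j)+m^d\ell(m)r_m,\qquad m\ge1.
\label{eq:secondcondition}
\end{equation}
\end{enumerate}
Every limit in (i) has the law of $(Z,\kappa Z[G_{d,\lambda}]+\gamma Z)$ with $d>-1/\alpha$, $\kappa\ne0$ and $\gamma\in\R$, and then (ii) holds with the same $d$. Under (ii), the choice $b_N=B_NN^d\ell(N)$ and $c_N=A_*+\varsigma\sum_{j\le N}j^{d-1}\ell(j)$ gives $Y=\varsigma Z[G_{d,\lambda}]$.
\end{theorem}

Below tail index one, moderate tempering no longer restricts the dependence structure of the limit.

\begin{theorem}[Universality for $\alpha<1$]
\label{thm:universal}
Assume \Da\ with $0<\alpha<1$, and let $\lambda<\infty$. Let $\{Y(t):t\ge0\}$ be any stochastically continuous symmetric $\alpha$-stable process with stationary increments and $Y(0)=0$. Then there is a filter with $|a_j|\le(1+j)^3$ for which
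\[
\frac{S_N}{NB_N}\xrightarrow{\fdd}Y .
\]
\end{theorem}

\begin{remark}[Earlier sufficient conditions]
The moderately tempered filters of \citet{SabzikarSurgailis2018a} and \citet{Yu2026} satisfy \eqref{eq:firstcondition} with $r_m\to0$. The second-order theorem of \citet{Yu2026} concerns \eqref{eq:secondcondition} with $d=0$ and $r_m=0$, and the closing comments of that paper allow $r_m\to0$. By Theorem~\ref{thm:second}, a mean version of this condition is also necessary. Moreover, up to multiples and the addition of a multiple of $Z$, the logarithmic process is the only limit in that theorem which is not a combination of first-order limits.
\end{remark}

\begin{remark}[First and second kind]
The motion of \citet{MeerschaertSabzikar2016} is $Z[g]$ with $g(x)=x_+^d\e^{-\lambda x}$. Its scale is bounded in $t$, whereas that of TFSM~II is unbounded because $h_{d,\lambda}(\infty)\ne0$. It is therefore never a limit in the setting of Theorem~\ref{thm:classification}. For $\alpha<1$ its symmetric version is a limit, by Theorem~\ref{thm:universal}.
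\end{remark}

\begin{example}[Stochastic continuity is needed]
Let $a=(1,-1,0,0,\ldots)$, $\E\varepsilon_0=0$ and $\lambda<\infty$. Then $S_N(t)=\varepsilon_{\floor{Nt}}-\varepsilon_0+o_{\Pp}(1)$. The limit is $\xi_t-\xi_0$, where the $\xi_t$ are independent copies of $\varepsilon_0$.
\end{example}

\begin{example}[The normalization need not vary regularly]
Assume \Da\ with $\alpha>1$, and let $\lambda<\infty$. Put $a_j=k!$ at $j=T_k=2^{2^k}$ and $a_j=0$ elsewhere. Let $w_k=k!\,\e^{-\lambda_NT_k}$, and let $k=k(N)$ be the largest index with $T_k\le N\sqrt{\log k}$. The weights other than $w_k$ and $w_{k+1}$ have sum $o(w_k)$. Since $(T_{k+1}-T_k)/N\to\infty$, these two weights act on disjoint blocks of innovations. Hence $S_N/b_N\xrightarrow{\fdd}Z$ with $b_N=B_N(w_k^\alpha+w_{k+1}^\alpha)^{1/\alpha}$. The ratio $b_{2N}/b_N$ has different limits along $N=T_k$ and $N=T_k^{3/2}$. So regular variation in Theorem~\ref{thm:first}(i) is not automatic, and the proof of Theorem~\ref{thm:classification} has to work without it.
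\end{example}

The proof of Theorem~\ref{thm:classification} has three steps. First, we select scales at which both the filter and the tails are well behaved, using a counting argument of \citet{Pliss1972}. Second, at those scales stochastic continuity and tempering make the summation kernels compact, so that $Y$ is a L\'evy-driven moving average. Third, neighboring scales give different representations of the same $Y$, and comparing them forces a power-law transfer function and a stable noise. The last step uses a version of the uniqueness theorem of \citet{Kanter1973}. The closest earlier result of this type is that of \citet{CMS1992}, who characterized linear fractional stable motion among stable moving averages assumed to be self-similar. Theorem~\ref{thm:universal} exploits the fact, familiar from \citet{Peetre1975}, that difference quotients of a step function tend to zero in $L^\beta$ when $\beta<1$.

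Section~\ref{sec:preliminaries} contains the lemmas on weighted sums, selection of scales, compactness and uniqueness. Theorem~\ref{thm:classification} is proved in Section~\ref{sec:classification}, Theorems~\ref{thm:first} and~\ref{thm:second} in Section~\ref{sec:criteria}, and Theorem~\ref{thm:universal} in Section~\ref{sec:universal}.

\section{Preliminaries and technical lemmas}
\label{sec:preliminaries}

The letters $C,c$ denote positive constants independent of $N$. Unless stated otherwise, inequalities are asserted for large $N$. We write $t_N=\floor{Nt}/N$ and $\Delta_tf=f(\cdot+t)-f$. For regular variation we refer to \citet{BGT1987}.

\subsection{Weighted sums}

Let $\varphi$ be the characteristic function of $\varepsilon_0$, and put
\[
\Phi(u)=\E\min\{1,u^2(\varepsilon_0-\varepsilon_1)^2\}.
\]
This function is even, continuous, positive for $u\ne0$ and nondecreasing on $[0,\infty)$. It satisfies $\Phi(\theta u)\le\max(1,\theta^2)\Phi(u)$. The bounds $1-\cos x\le2\min(1,x^2)$ and $1-x^{-1}\sin x\ge c\min(1,x^2)$ give
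\begin{equation}
1-|\varphi(u)|^2\le2\Phi(u),\qquad
\Phi(u)\le C\int_0^1\{1-|\varphi(\theta u)|^2\}\dd\theta .
\label{eq:Phi}
\end{equation}
Given numbers $B_N\to\infty$, define
\[
\Phi_N(u)=N\Phi(u/B_N),\qquad \M_N(f)=\int_\R\Phi_N(f(x))\dd x .
\]
The functional $\M_N^{1/2}$ is translation invariant and, by Minkowski's inequality, subadditive. A \emph{grid function} is a function that is constant on every cell $[m/N,(m+1)/N)$. For such $f$ put
\[
I_N(f)=\frac1{B_N}\sum_{m\in\Z}f(m/N)\varepsilon_{-m}.
\]
In all our applications the coefficients decay exponentially, so the series converges. The $m$th cell contributes $\Phi(f(m/N)/B_N)$ to $\M_N(f)$.

Let $N\to\infty$, possibly along a subsequence. We call the sequence $(N,B_N)$ \emph{admissible} if, for some $\eta>0$ and $p'>1$,
\begin{equation}
\Phi_N(u)\le Cu^\eta\quad(0\le u\le1),\qquad
\Phi_N(u)\ge cu^{p'}\quad(1\le u\le B_N).
\label{eq:admissible}
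\end{equation}
Then $\Phi_N(u)\ge cu^2$ for $|u|\le1$, and consequently
\begin{equation}
|u|\le\epsilon+C\epsilon^{-1}\Phi_N(u),\qquad 0<\epsilon\le1,\quad|u|\le B_N.
\label{eq:L1}
\end{equation}

A sequence of functions $f_N$ is \emph{equi-integrable} if for every $\epsilon>0$ there are $K<\infty$ and decompositions $f_N=f_N'+f_N''$ with
\[
|f_N'|\le K\1_{[-K,K]},\qquad\limsup_N\M_N(f_N'')\le\epsilon .
\]
This property is preserved by sums, bounded translations, and multiplication by uniformly bounded functions.

When \Da\ is assumed, $B_N$ denotes the sequence in \Da. It is classical that $B_N$ then varies regularly with index $1/\alpha$ and that $\Phi$ varies regularly at zero with index $\alpha$. Also, locally uniformly,
\[
\Phi_N(u)\to C|u|^\alpha,\qquad N\log\varphi(u/B_N)\to\chi(u):=\log\E\e^{iuZ(1)}.
\]
These two limits give $|\log\varphi(u)|\le C\Phi(u)$ near zero. With \eqref{eq:Phi}, this shows that under \Da
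\begin{equation}
I_N(f_N)\xrightarrow{\Pp}0\quad\Longleftrightarrow\quad\M_N(f_N)\to0 .
\label{eq:null}
\end{equation}
Potter's bounds and the boundedness of $\Phi$ give, for every $\eta>0$,
\begin{equation}
\Phi(\theta u)\le C_\eta\max(\theta^{\alpha-\eta},\theta^{\alpha+\eta})\Phi(u),\qquad\theta>0,\quad|u|\le1.
\label{eq:Potter}
\end{equation}
In particular, under \Da\ with $\alpha>1$ the full sequence $(N,B_N)$ is admissible.

\begin{lemma}[Limits of weighted sums]
\label{lem:weighted}
Along an admissible sequence, let $f_N:\R\to\R^k$ be grid functions with equi-integrable coordinates, and let $f_N\to f$ in $L^1_\loc$.
\begin{enumerate}[label=(\alph*)]
\item Let $\psi_N:\R^k\to\mathbb C$ be continuous, converge locally uniformly to $\psi$, and satisfy $|\psi_N(v)|\le C\Phi_N(|v|)$ for $|v|\le cB_N$. Then $\psi(f)$ is integrable and $\int\psi_N(f_N)\to\int\psi(f)$.
\item Suppose that $E_N(1)/B_N$, after centering, converges to $L(1)$, where $L$ is a L\'evy process with Gaussian variance $\sigma^2$ and L\'evy measure $\nu$. Then every limit in law of centered versions of $I_N(f_N)$ is infinitely divisible. Its Gaussian covariance is $\int\sigma^2ff^{\mathsf T}$, and its L\'evy measure is, off the origin, the image of $\nu(\mathrm du)\dd x$ under $(u,x)\mapsto uf(x)$.
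\item Under \Da\ with $\alpha>1$, $I_N(f_N)\to\int f(-y)Z(\mathrm dy)$ in law.
\end{enumerate}
\end{lemma}

\begin{proof}
With a decomposition as above, $\Phi_N(|f_N|)\le C_K\1_{[-K,K]}+2\Phi_N(|f_N''|)$. Integrating over one cell shows that $\sup|f_N|=o(B_N)$. Since $\psi_N(f_N)\to\psi(f)$ locally in measure, the same bound and Vitali's theorem prove (a).

In (b) the summands of $I_N(f_N)$ form a null array. Hence the limit is infinitely divisible, and its L\'evy measure is the vague limit, off the origin, of the sums of their laws \citep[Chapter~15]{Kallenberg2002}. For the same reason $N\Pp(\varepsilon_0/B_N\in\cdot)\to\nu$ vaguely off the origin. Let $\phi$ be continuous with compact support in $\R^k\setminus\{0\}$, and put $\psi_N(v)=N\E\phi(v\varepsilon_0/B_N)$. The weak symmetrization inequality gives the bound required in (a). If $v_N\to v$, then $\psi_N(v_N)\to\int\phi(uv)\nu(\mathrm du)$: this follows from vague convergence when $v\ne0$, and from \eqref{eq:admissible} when $v=0$. So (a) identifies the L\'evy measure.

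Next take $\psi_N(v)=-N\log|\varphi(\theta\cdot v/B_N)|$. By (a), minus the logarithm of the modulus of the limiting characteristic function is
\[
\int\Bigl\{\tfrac12\sigma^2(\theta\cdot f(x))^2+\int\bigl(1-\cos(u\,\theta\cdot f(x))\bigr)\nu(\mathrm du)\Bigr\}\dd x<\infty .
\]
This identifies the Gaussian covariance. For (c), apply (a) to $N\log\varphi(\theta\cdot v/B_N)$.
\end{proof}

\subsection{Selection of good scales}

We measure the size of the filter by
\[
W(s)=\inf_{\gamma\in\R}\sum_{m\ge0}\e^{-sm}|A(m)-\gamma|,\qquad s>0 .
\]
This function is nonincreasing and satisfies $W(s)\le Cs^{-C}$ for $s\le1$. It is positive unless $A$ is constant.

\begin{lemma}[Good scales]
\label{lem:scales}
Let $\E|\varepsilon_0|^p<\infty$ for some $p>1$. There are integers $M_k\to\infty$ and numbers $\beta_k$ with the following property. Every sequence $N=N_k\in[M_k/3,M_k]$ is admissible with $B_N=\beta_k$, and along it
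\begin{equation}
W(\lambda_N/2)\le C(N\lambda_N)^C\,W(2\lambda_N).
\label{eq:doubling}
\end{equation}
\end{lemma}

\begin{proof}
We begin with Pliss's argument. Let $\{x_n:n\ge n_0\}$ be nondecreasing, with $\limsup x_n/n\le\gamma<Q$. We claim that both sets
\begin{align*}
\mathcal B(x,Q)&=\{n:\ x_n-x_j\le Q(n-j)\ \text{for all }n_0\le j\le n\},\\
\mathcal F(x,Q)&=\{n:\ x_j-x_n\le Q(j-n)\ \text{for all }j\ge n\}
\end{align*}
have lower density at least $1-\gamma/Q$. The sequence $y_n=Qn-x_n$ has increments at most $Q$, and both $\max_{j\le n}y_j$ and $\min_{j\ge n}y_j$ are at least $(Q-\gamma-o(1))n$. The first increases only on arrival at a point of $\mathcal B$. The second increases only on departure from a point of $\mathcal F$. Each increase is at most $Q$, and the claim follows.

We may assume $p\le2$. Fix $p'\in(1,p)$. For $n\ge n_0$, with $n_0$ large, choose $B(n)\ge1$ such that $\Phi(1/B(n))=2^{-n}$. The sequence $x_n=\log_2B(n)$ increases, and $\Phi(u)\le C|u|^p$ gives $x_n\le n/p+C$. Put $w_n=\log_2W(2^{-n})$, or $w_n=0$ if $W\equiv0$. This sequence is nondecreasing and $O(n)$. The set $\mathcal B(x,1/p')$ has lower density at least $1-p'/p>0$. Therefore, for large $Q$, the set
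\[
\mathcal B(x,1/p')\cap\mathcal F(x,Q)\cap\mathcal B(w,Q)
\]
is infinite. Let $n$ be its $k$th element, and put $\beta_k=B(n)$ and $M_k=\floor{2^n\min(1,\lambda/4)}$.

For $0<u\le B(n)/B(n_0)$ choose $j\ge n_0$ with $B(j)\le B(n)/u\le B(j+1)$. If $u\ge1$ we can take $j<n$, and then
\[
2^n\Phi(u/B(n))\ge2^{n-j-1}\ge\tfrac12\{B(n)/B(j)\}^{p'}\ge\tfrac12u^{p'}.
\]
By monotonicity this extends, with a smaller constant, to all $1\le u\le B(n)$. If $u\le1$ we can take $j\ge n$. Then $1/u\le2^{Q(j+1-n)}$, so
\[
2^n\Phi(u/B(n))\le2^{n-j}\le2u^{1/Q}.
\]
Since $N$ is of order $2^n$, this proves \eqref{eq:admissible}.

The choice of $M_k$ gives $\lambda_N/2\ge2^{-n}$. Choose $j$ with $2\lambda_N\le2^{-j}<4\lambda_N$, so that $n_0\le j\le n$. Then
\[
W(\lambda_N/2)\le W(2^{-n})\le2^{Q(n-j)}W(2^{-j})\le C(N\lambda_N)^QW(2\lambda_N).\qedhere
\]
\end{proof}

\subsection{Compactness of the summation kernels}

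Given $b_N>0$ and $c_N\in\R$, put $R_N=(S_N-c_NE_N)/b_N$ and $q_N=b_N/B_N$. Let
\[
A_s(m)=\sum_{j=0}^m\e^{-sj}a_j,\qquad F(z)=\sum_{j\ge0}a_j\e^{-jz}\quad(\Rea z>0).
\]
For $x\ge0$ define
\[
g_N(x)=\frac{A_{\lambda_N}(\floor{Nx})-c_N}{q_N},\qquad
U_N(x)=\frac{A(\floor{Nx})-c_N}{q_N},\qquad
e_N(x)=\e^{-\lambda_N\floor{Nx}},
\]
and let $g_N=U_N=0$ on $(-\infty,0)$. Then $R_N(t)=I_N(\Delta_{t_N}g_N)$ and $E_N(t)/B_N=I_N(\1_{[-t_N,0)})$. Summation by parts gives
\begin{gather}
g_N(x)=e_N(x)U_N(x)+N(1-\e^{-\lambda_N})\int_0^{x_N}e_NU_N,\label{eq:Volterra}\\
U_N(x)=\frac{g_N(x)}{e_N(x)}-N(\e^{\lambda_N}-1)\int_0^{x_N}\frac{g_N}{e_N},\label{eq:inverse}\\
z\int_0^\infty\e^{-zx}g_N(x)\dd x=\frac{F(\lambda_N+z/N)-c_N}{q_N},\qquad\Rea z>0.\label{eq:Laplace}
\end{gather}

\begin{lemma}[Compactness]
\label{lem:compact}
Suppose that $R_N$, after deterministic centering, converges in finite-dimensional distributions to a stochastically continuous process. The following hold along every admissible sequence.
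\begin{enumerate}[label=(\alph*)]
\item The sequence $g_N$ is relatively compact in $L^1_\loc$, and $g_N\1_{[0,K]}$ is equi-integrable for every $K$. Moreover,
\begin{equation}
\int_K^{K+1}|g_N|\le C(1+K)\quad(K\ge0),\qquad W(2\lambda_N)\le CNq_N.
\label{eq:growth}
\end{equation}
\item Suppose also that $W(\lambda_N/2)\le C(N\lambda_N)^CNq_N$. Then $\Delta_{t_N}g_N$ is equi-integrable for every $t\ge0$, and
\begin{equation}
\int_K^\infty|\Delta_{t_N}g_N|\le C_t(N\lambda_N)^C\e^{-KN\lambda_N/2},\qquad K\ge0.
\label{eq:tail}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: equicontinuity.} The function $\omega_N(h)=\M_N(\Delta_hg_N)^{1/2}$ is even and subadditive. By \eqref{eq:Phi},
\[
\omega_N(t_N)^2\le-C\int_0^1\log\bigl|\E\e^{i\theta R_N(t)}\bigr|\dd\theta .
\]
The limit process is deterministic at time zero and stochastically continuous. So for each $\epsilon>0$ there is $\delta>0$ such that $\limsup_N\omega_N(t_N)<\epsilon$ for every $t\in[0,2\delta]$. By dominated convergence, the set $\{t\in[0,2\delta]:\omega_N(t_N)\ge\epsilon\}$ eventually has measure less than $\delta/2$. For every grid point $h\in[0,\delta]$ we can then find $t\in[0,\delta]$ such that neither $t$ nor $t+h$ lies in this set. Thus $\omega_N(h)\le2\epsilon$. For general $h$, each value $\Delta_hg_N(x)$ equals $\Delta_{h'}g_N(x)$ for one of the two grid points $h'$ adjacent to $h$. Hence
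\begin{equation}
\lim_{\delta\downarrow0}\limsup_N\sup_{|h|\le\delta}\M_N(\Delta_hg_N)=0.
\label{eq:equicontinuity}
\end{equation}

\textit{Step 2: local bounds.} For grid points $h$, the inequality $\M_N(\Delta_hg_N)<\Phi(1)$ forces $|\Delta_hg_N|\le B_N$. So this bound holds for all $|h|\le\delta_0$, if $\delta_0$ is small. By \eqref{eq:L1}, for every interval $J$ of length one,
\[
\int_J|\Delta_hg_N|\le\epsilon+C\epsilon^{-1}\M_N(\Delta_hg_N),\qquad|h|\le\delta_0 .
\]
Since $g_N$ vanishes on the negative half-line, telescoping gives the first bound in \eqref{eq:growth}. The Kolmogorov--Riesz criterion and \eqref{eq:equicontinuity} give relative compactness. From \eqref{eq:inverse}, with $s=\lambda_N$,
\[
W(2s)\le\sum_{m\ge0}\e^{-2sm}|A(m)-c_N|
\le2\sum_{m\ge0}\e^{-sm}|A_s(m)-c_N|=2Nq_N\int_0^\infty e_N|g_N| .
\]
The last integral is bounded because $\lambda>0$. This proves \eqref{eq:growth}.

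\textit{Step 3: approximation by medians.} For a locally integrable $f$, let $f^\delta$ be equal on each interval $J=[j\delta,(j+1)\delta)$ to a median of $f$ on $J$. For $x\in J$, at least half of the points $y\in J$ satisfy $|f(x)-f(y)|\ge|f(x)-f^\delta(x)|$. Therefore
\begin{equation}
\M_N(f-f^\delta)\le4\sup_{|h|\le\delta}\M_N(\Delta_hf),\qquad
|f^\delta|\le\frac2\delta\int_J|f|\quad\text{on }J.
\label{eq:median}
\end{equation}
Taking $f=g_N$ and using \eqref{eq:growth} and \eqref{eq:equicontinuity} completes (a).

\textit{Step 4: the remote past.} For $m,n\ge0$ and every real $\gamma$, summation by parts gives
\[
|A_s(m+n)-A_s(m)|\le v_{m+n}+v_m+s\sum_{j=m}^{m+n-1}v_j,\qquad v_j=\e^{-sj}|A(j)-\gamma|.
\]
Sum over $m\ge\floor{NK}$ and minimize over $\gamma$. The result is at most $(2+sn)\e^{-s\floor{NK}/2}W(s/2)$. With $s=\lambda_N$ and $n=\floor{Nt}$, division by $Nq_N$ gives \eqref{eq:tail}.

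Put $f_N=\Delta_{t_N}g_N$. By \eqref{eq:growth}, \eqref{eq:tail} and \eqref{eq:median}, we have $|f_N^\delta(x)|\le C_\delta\e^{-c|x|}$. The first bound in \eqref{eq:admissible} then makes $f_N^\delta$ equi-integrable for each fixed $\delta$. Finally $\M_N(\Delta_hf_N)\le4\M_N(\Delta_hg_N)$, so $\limsup_N\M_N(f_N-f_N^\delta)\to0$ as $\delta\downarrow0$. This proves (b).
\end{proof}

\subsection{Uniqueness of moving-average representations}

A \emph{kernel} is a locally integrable Borel function $g$, not a.e.\ zero, which vanishes on a left half-line and has $\Delta_tg\in L^1$ for all $t$. Let $L$ be a L\'evy process. We say that $(g,L)$ \emph{represents} $Y$ if each vector $(Y(t_1),\ldots,Y(t_k))$ is infinitely divisible, with the Gaussian covariance and L\'evy measure that Lemma~\ref{lem:weighted}(b) assigns to $f=(\Delta_{t_1}g,\ldots,\Delta_{t_k}g)$. This property is unchanged if $g$ is translated, or if $(g,L)$ is replaced by $(g/\theta,\theta L)$ with $\theta\ne0$. For symmetric stable noise the next lemma goes back to \citet{Kanter1973}.

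\begin{lemma}[Uniqueness]
\label{lem:unique}
Let $(g,L)$ and $(g',L')$ represent the same nondeterministic process.
\begin{enumerate}[label=(\alph*)]
\item The Fourier transforms of $\Delta_1g$ and $\Delta_1g'$ have proportional moduli.
\item If $g=g'$, then $L(1)$ and $L'(1)$ have the same law up to a translation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the image of $\nu(\mathrm du)\dd x$ under $T(u,x)=(u\Delta_tg(x))_{t\in\Q}$, and define $\Pi'$ and $T'$ in the same way. Negative times can be reduced to positive ones by the identity $\Delta_tg(x+s)=\Delta_{t+s}g(x)-\Delta_sg(x)$. So all finite-dimensional projections of $\Pi$ and $\Pi'$ agree off the origin. Both measures are finite on every set $\{w:|w_t|>\epsilon\}$. Hence $\Pi=\Pi'$ on $\R^\Q\setminus\{0\}$.

By continuity of translation in $L^1_\loc$, there are integers $n_j\to\infty$ and a Borel set $D\subset\R$ of full measure with the following property. For $x\in D$,
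\[
g(x+\floor{n_jt}/n_j)\to g(x+t)\quad\text{for a.e. }t,
\]
and likewise for $g'$. Let $x,x'\in D$ and $u,u'\ne0$. Then $T(u,x)\ne0$, because $g$ is not a.e.\ constant. If $T(u,x)=T'(u',x')$, then $u\Delta_tg(x)=u'\Delta_tg'(x')$ for a.e.\ $t$. Large negative $t$ gives $ug(x)=u'g'(x')$, and therefore
\begin{equation}
u\,g(x+\cdot)=u'g'(x'+\cdot)\quad\text{a.e.}
\label{eq:translate}
\end{equation}
When $g=g'$, comparing the left endpoints of the supports in \eqref{eq:translate} gives $x=x'$, and then $u=u'$. Thus $T$ and $T'$ are injective on $(\R\setminus\{0\})\times D$. By the Lusin--Souslin theorem they map Borel subsets of this set to Borel sets. In particular, $\nu=\nu'$ when $g=g'$. If $\nu\ne0$, the two images both carry $\Pi=\Pi'\ne0$. They therefore intersect, and \eqref{eq:translate} proves (a).

The Gaussian covariance of two unit increments of $Y$ at distance $s$ is $\int\sigma^2\Delta_1g(x+s)\Delta_1g(x)\dd x$. Taking Fourier transforms in $s$ gives $\sigma|\widehat{\Delta_1g}|=\sigma'|\widehat{\Delta_1g'}|$. If $\nu=0$, then $\nu'=0$ and $\sigma,\sigma'>0$, which proves (a) in the remaining case. If $g=g'$, we get $\sigma=\sigma'$, which completes (b).
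\end{proof}

\section{Proof of the classification theorem}
\label{sec:classification}

\subsection{A family of representations}

Take $c_N=0$, and let $M=M_k$ and $\beta_k$ be given by Lemma~\ref{lem:scales}. By \eqref{eq:Phi} and \eqref{eq:admissible},
\[
1-|\varphi(\theta/\beta_k)|^{2M}\le C|\theta|^\eta,\qquad|\theta|\le1 .
\]
So the variables $E_M(1)/\beta_k$, centered at their medians, are tight. Pass to a subsequence along which they converge to $L(1)$, where $L$ is a L\'evy process, and along which $g_M$ converges in $L^1_\loc$.

For $\rho\in[1,2]$ consider $N=\floor{M/\rho}$, with $B_N=\beta_k$. After centering, $E_N(1)/B_N$ converges to $L(1/\rho)$. By \eqref{eq:doubling} and \eqref{eq:growth}, both parts of Lemma~\ref{lem:compact} apply. Let $g^{(\rho)}$ be a limit of $g_N$ in $L^1_\loc$ along a further subsequence, which may depend on $\rho$. Lemma~\ref{lem:weighted}(b) shows that
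\begin{equation}
\bigl(g^{(\rho)},L(\cdot/\rho)\bigr)\ \text{represents }Y\qquad\text{for every }\rho\in[1,2].
\label{eq:family}
\end{equation}
Here $g^{(\rho)}$ is a kernel: its increments are integrable by \eqref{eq:tail}, and it is nonzero because $Y$ is not deterministic. For the same reason $L$ is not deterministic.

\subsection{Identification of the kernel}
\label{sec:kernel}

If $\lambda=\infty$, the right side of \eqref{eq:tail} tends to zero for every $K>0$. Hence $g^{(\rho)}=\kappa_\rho\1_{(0,\infty)}$ for a constant $\kappa_\rho\ne0$.

Now let $\lambda<\infty$. By \eqref{eq:Laplace} and \eqref{eq:growth}, the functions $F(z/M)/q_M$ converge locally uniformly on $\Rea z>\lambda$ to the analytic function $P$ defined by
\[
P(\lambda+z)=z\int_0^\infty\e^{-zx}g^{(1)}(x)\dd x .
\]
The function $P$ is real on the real axis and is not identically zero. At $N=\floor{M/\rho}$, the right side of \eqref{eq:Laplace} equals $(q_M/q_N)\{P(\rho(\lambda+z))+o(1)\}$. The left side also converges to a nonzero analytic function. So $q_M/q_N$ has a limit $\theta_\rho\in(0,\infty)$ along the subsequence, and
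\begin{equation}
z\int_0^\infty\e^{-zx}g^{(\rho)}(x)\dd x=\theta_\rho P(\rho(\lambda+z)),\qquad\Rea z>0.
\label{eq:rhoLaplace}
\end{equation}
For $\rho>1$, multiply by $(\e^z-1)/z$ and let $\Rea z\downarrow0$. This gives
\[
\int_\R\e^{-i\xi x}\Delta_1g^{(\rho)}(x)\dd x=\theta_\rho\,\frac{\e^{i\xi}-1}{i\xi}\,P(\rho(\lambda+i\xi)).
\]
By \eqref{eq:family} and Lemma~\ref{lem:unique}(a), there are numbers $K(\rho)>0$ such that
\[
|P(\rho(\lambda+i\xi))|=K(\rho)\,|P(2(\lambda+i\xi))|,\qquad1<\rho<2,\quad\xi\in\R .
\]

Write $z=x(1+iv)$, and choose an open rectangle of points $(x,v)$ with $\lambda<x<2\lambda$ on which $P$ has no zero. There $\log|P(z)|$ is the sum of a function of $x$ and a function of $v$. Applying $x\,\partial/\partial x$ shows that the harmonic function $\Rea\{zP'(z)/P(z)\}$ depends only on $x=\Rea z$. It is therefore affine in $x$. Consequently
\[
zP'(z)=-(d+\tau z)P(z)
\]
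for some $\tau\in\R$ and $d\in\mathbb C$. This identity extends to the whole half-plane, and $d$ is real because $P$ is real on the real axis. Thus
\[
P(z)=\kappa z^{-d}\e^{-\tau z},\qquad\kappa\in\R\setminus\{0\}.
\]
By the Riemann--Lebesgue lemma, $P(\lambda+z)/z$ tends to zero along vertical lines, so $d>-1$. The Laplace transform of $h_{d,\lambda}$ is $\Gamma(d+1)(\lambda+z)^{-d}/z$. Hence \eqref{eq:rhoLaplace} yields
\begin{equation}
g^{(\rho)}=\kappa_\rho\,h_{d,\lambda}(\cdot-\rho\tau),\qquad
\kappa_\rho=\frac{\kappa\,\theta_\rho\,\rho^{-d}\e^{-\rho\tau\lambda}}{\Gamma(d+1)},\qquad1\le\rho\le2.
\label{eq:kernelform}
\end{equation}

\subsection{Stability of the noise}

Put $h=h_{d,\lambda}$ if $\lambda<\infty$, and $h=\1_{(0,\infty)}$ if $\lambda=\infty$. We have shown that $(h,\kappa_\rho L(\cdot/\rho))$ represents $Y$ for every $\rho\in[1,2]$. By Lemma~\ref{lem:unique}(b), $\kappa_\rho L(1/\rho)$ and $\kappa_1L(1)$ have the same law up to a translation.

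Consider the set of $t>0$ for which $L(t)$ has the law of $\theta L(1)+\gamma$, for some $\theta\ne0$ and $\gamma\in\R$. This set is a multiplicative group containing $[1/2,1]$, so it is $(0,\infty)$. Writing $t=(\sqrt t)^2$ shows that $\theta$ can be taken positive. Hence $L(1)$ is stable, with some index $\alpha\in(0,2]$.

By \eqref{eq:Phi}, $\limsup_k\Phi_M(u)\le Cu^\alpha$ for all $u>0$. The second bound in \eqref{eq:admissible} therefore forces $\alpha\ge p'>1$. The finite quantity $-\log|\E\e^{iY(1)}|$ is a positive multiple of $\int|\Delta_1h|^\alpha$, so $d>-1/\alpha$ when $\lambda<\infty$.

Let $Z$ be the two-sided extension of $\kappa_1(L-\E L)$. The finite-dimensional laws of $Y$ and $Z[h]$ have the same Gaussian covariances and L\'evy measures, and $Z[h]$ is centered. Thus $Y-\E Y$ and $Z[h]$ have the same finite-dimensional laws. This proves Theorem~\ref{thm:classification}.\qed

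\section{Proof of the first- and second-order criteria}
\label{sec:criteria}

In this section \Da\ holds with $1<\alpha\le2$, and $\lambda<\infty$.

\subsection{Negligible perturbations}

\begin{lemma}[Comparison with a model filter]
\label{lem:model}
Let $q_N=b_N/B_N$ vary regularly with index $d>-1/\alpha$. Let $V$ be a real sequence with $V(0)=A(0)$, and suppose that
\[
V_N(x):=\frac{V(\floor{Nx})-c_N}{q_N}\to U(x)\quad\text{locally uniformly on }(0,\infty).
\]
Put $r_m=(A(m)-V(m))/q_m$ for $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\{r_m\}$ is negligible and that $|V_N(x)|\le C(x^{-\delta}+x^C)$ for all $x>0$, where $0<\delta<1/\alpha$. Then $(E_N/B_N,R_N)\xrightarrow{\fdd}(Z,Z[g])$, with
\begin{equation}
g(x)=\e^{-\lambda x}U(x)+\lambda\int_0^x\e^{-\lambda u}U(u)\dd u,\qquad x>0.
\label{eq:limitVolterra}
\end{equation}
\item If $U_N\to U$ in $L^1[1,2]$ and $U_N\1_{[1,2)}$ is equi-integrable, then $\{r_m\}$ is negligible.
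\end{enumerate}
\end{lemma}

\begin{proof}
Put $\epsilon_j=\sum_{2^j\le m<2^{j+1}}\Phi(r_m/B_{2^j})$. By \eqref{eq:null}, negligibility implies $\epsilon_j\to0$. Conversely, suppose that $\epsilon_j\to0$. For $\zeta>0$, let $f_{N,\zeta}$ be the grid function equal to $\e^{-\zeta m/N}q_mr_m/q_N$ on the $m$th cell for $m\ge1$, and to zero elsewhere. We claim that
\begin{equation}
\M_N(f_{N,\zeta})\to0,\qquad\int|f_{N,\zeta}|\to0.
\label{eq:perturbation}
\end{equation}
Put $\theta_{j,N}=\e^{-\zeta2^j/N}b_{2^j}/b_N$. Since $b_N$ varies regularly with positive index, Potter's bounds give $\sup_N\sum_j\theta_{j,N}<\infty$, and $\theta_{j,N}\to0$ for each $j$. For large $j$ we have $|r_m|\le B_{2^j}$ in the $j$th dyadic block. By \eqref{eq:Potter} with $\alpha-\eta>1$, this block contributes at most $C\theta_{j,N}\epsilon_j$ to $\M_N(f_{N,\zeta})$. The finitely many other blocks contribute $o(1)$. This proves the first limit. For the second, apply \eqref{eq:L1} to $f_{N,\zeta/2}$ and integrate against $\e^{-\zeta x/2}\dd x$.

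The same computation with $q_m\equiv1$ shows that $\epsilon_j\to0$ implies negligibility. In (b), Lemma~\ref{lem:weighted}(a) with $\psi_N=\Phi_N$ gives $\M_N((U_N-V_N)\1_{[1,2)})\to0$. Hence $\epsilon_j\to0$, and (b) follows.

In (a), the bound on $V_N$ and \eqref{eq:Potter} show that $\e^{-\zeta x}V_N\1_{(0,\infty)}$ is equi-integrable and converges in $L^1$, for every $\zeta>0$. By \eqref{eq:perturbation}, the same holds for $\e^{-\zeta x}U_N$, with the same limit. So \eqref{eq:Volterra} gives $g_N\to g$ in $L^1_\loc$. The term $e_NU_N$ in \eqref{eq:Volterra} is equi-integrable. The image of the integral term under $\Delta_{t_N}$ is bounded by $C_t\e^{-\lambda|x|/4}$. Thus $\Delta_{t_N}g_N$ is equi-integrable, and Lemma~\ref{lem:weighted}(c) proves (a).
\end{proof}

\subsection{Sufficiency}

Take $q_m=m^d\ell(m)$. Under \eqref{eq:firstcondition}, let $V(m)=\varsigma q_m$ for $m\ge1$ and $c_N=0$, so that $U(x)=\varsigma x^d$. Under \eqref{eq:secondcondition}, let $V(m)=A_*+\varsigma\sum_{j\le m}q_j/j$ for $m\ge1$ and $c_N=V(N)$, so that $U(x)=\varsigma\int_1^xu^{d-1}\dd u$.

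In both cases Potter's bounds give the estimate on $V_N$ in Lemma~\ref{lem:model}(a), for any $\delta$ with $\max(0,-d)<\delta<1/\alpha$. Formula \eqref{eq:limitVolterra} gives $g=\varsigma h_{d,\lambda}$ in the first case and $g=\varsigma G_{d,\lambda}$ in the second. Both limits are stochastically continuous. The second is not a multiple of $Z$, because $G_{d,\lambda}$ is not constant on $(0,\infty)$. This proves that (ii) implies (i) in Theorems~\ref{thm:first} and~\ref{thm:second}, with the stated limits.

\subsection{Necessity at first order}

Assume Theorem~\ref{thm:first}(i), with limit $Y$. Take $c_N=0$, and let $d'$ be the index of $q_N$. The full sequence is admissible, so \eqref{eq:growth} gives
\[
W(\lambda_N/2)\le W(2\lambda_{5N})\le CNq_{5N}\le CNq_N .
\]
Hence Lemma~\ref{lem:compact}(b) applies to the full sequence. The argument of Section~\ref{sec:kernel} can now be run along any sequence $M\to\infty$ on which $g_M$ converges. This time $(g^{(\rho)},Z)$ represents $Y$ for every $\rho$, and $\theta_\rho=\rho^{d'}$.

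The scale of $Y(1)$ is a fixed multiple of $|\kappa_\rho|\,\|\Delta_1h_{d,\lambda}\|_{L^\alpha}$. Therefore $d>-1/\alpha$, and $|\kappa_\rho|$ does not depend on $\rho$. By \eqref{eq:kernelform}, this forces $d=d'$ and $\tau=0$. It also shows that $\kappa_*=|\kappa_1|$ does not depend on the sequence $M$. So the only possible limit points of $g_N$ are $\pm\kappa_*h_{d,\lambda}$.

The corresponding limits of $F(z/N)/q_N$ have no zeros. Thus $F$ has no zero in $[2\lambda/N,4\lambda/N]$ for large $N$. These intervals overlap, so $F$ has a constant sign $\varsigma$ near $0+$, and $g_N\to\varsigma\kappa_*h_{d,\lambda}$ in $L^1_\loc$. By \eqref{eq:inverse} and Lemma~\ref{lem:compact}(a), $U_N\to\varsigma\kappa_*x^d$ in $L^1[1,2]$ and $U_N\1_{[1,2)}$ is equi-integrable. Lemma~\ref{lem:model}(b) with $V(m)=\varsigma\kappa_*q_m$ gives \eqref{eq:firstcondition}, with $\ell(m)=\kappa_*m^{-d}q_m$. This completes the proof of Theorem~\ref{thm:first}.\qed

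\subsection{Necessity at second order}

Assume Theorem~\ref{thm:second}(i). We first show that $g_N$ has only one limit point in $L^1_\loc$. Let $g$ be a limit point. By Lemmas~\ref{lem:compact}(a) and~\ref{lem:weighted}(a), $g\in L^\alpha_\loc$. Fix $t>0$ and choose $\theta>0$ with $\E\e^{i\theta Y(t)}\ne0$. Let $\psi=\sum_jv_j\1_{[-s_j,0)}$ be a step function with $0<s_j\le t$. In the ratio
\[
\frac{\bigl|\E\exp\{i\theta R_N(t)+i\sum_jv_jE_N(s_j)/B_N\}\bigr|}{\bigl|\E\exp\{i\theta R_N(t)\}\bigr|}
\]
the factors belonging to $\varepsilon_n$, $n\le0$, cancel. By Lemma~\ref{lem:weighted}(a), minus its logarithm converges along the subsequence to
\[
-\Rea\chi(1)\int_{-t}^0\bigl\{|\psi(x)+\theta g(x+t)|^\alpha-|\theta g(x+t)|^\alpha\bigr\}\dd x .
\]
This functional of $\psi$ is therefore determined by the law of $(Z,Y)$. It extends continuously to $L^\alpha(-t,0)$, where its unique minimizer is $-\theta g(\cdot+t)$. So $g$ is determined on $(0,t)$. Since $t$ is arbitrary, $g_N\to g$ along the full sequence.

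Along the sequence $M_k$ of Lemma~\ref{lem:scales}, \eqref{eq:doubling} and \eqref{eq:growth} allow us to apply Lemma~\ref{lem:compact}(b). By Lemma~\ref{lem:weighted}(c), $(Z,Y)$ has the law of $(Z,Z[g])$. In particular, $g$ is not a.e.\ constant on $(0,\infty)$. By \eqref{eq:Laplace},
\begin{equation}
\frac{F(z/N)-c_N}{q_N}\to P(z),\qquad\frac{F'(z/N)}{Nq_N}\to P'(z),
\label{eq:secondP}
\end{equation}
locally uniformly on $\Rea z>\lambda$, where $P(\lambda+z)=z\int_0^\infty\e^{-zx}g(x)\dd x$ is not constant.

Choose a real $z_0>\lambda$ with $P'(z_0)\ne0$. Taking $N=\floor{z_0/s}$ shows that $F'(s)$ has constant sign for small $s$, and that
\[
\frac{F'(\rho s)}{F'(s)}\to\frac{P'(\rho z_0)}{P'(z_0)}\qquad(s\downarrow0,\ \rho\ge1).
\]
The limit is positive for $\rho$ near one. By the characterization theorem \citep[Theorem~1.4.1]{BGT1987}, $|F'|$ varies regularly at zero, with some index $-d-1$. Hence $P'$ is a nonzero multiple of $z^{-d-1}$, and $q_N$ varies regularly with index $d$. Extend $P$ to $(0,\infty)$ by this formula. By the uniform convergence theorem, \eqref{eq:secondP} then holds locally uniformly on $(0,\infty)$.

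By \eqref{eq:inverse}, $U_N\1_{[1,2)}$ is equi-integrable, and $U_N$ converges in $L^1_\loc$ to a function $U\in L^\alpha_\loc[0,\infty)$ that satisfies \eqref{eq:limitVolterra}. The Laplace transform of $U$ is $P(z)/z$ on $\Rea z>\lambda$. The Riemann--Lebesgue lemma gives $d>-1$, and inversion gives
\[
U(x)=P\Bigl(\frac1{\vartheta x}\Bigr)=\gamma+\kappa\int_1^xu^{d-1}\dd u
\]
for some $\gamma\in\R$ and $\kappa\ne0$. Here $\vartheta=\Gamma(d+1)^{-1/d}$ for $d\ne0$, and $\vartheta=\e^{-\Gamma'(1)}$ for $d=0$. Since $U\in L^\alpha(0,1)$, we have $d>-1/\alpha$. Now \eqref{eq:limitVolterra} gives $g=\gamma+\kappa G_{d,\lambda}$ on $(0,\infty)$, which is the stated form of the limit.

Finally put $V(m)=F(1/(\vartheta m))$ for $m\ge1$. By \eqref{eq:secondP}, $V_N\to U$ locally uniformly and $V(m)-V(m-1)\sim\kappa q_m/m$. Let $\varsigma$ be the sign of $\kappa$, and define $\ell$ for large $m$ by $V(m)-V(m-1)=\varsigma m^{d-1}\ell(m)$. Then $\ell$ is slowly varying, and $m^d\ell(m)\sim|\kappa|q_m$. By Lemma~\ref{lem:model}(b), $(A(m)-V(m))/q_m$ is negligible. By \eqref{eq:null}, negligibility survives multiplication by a bounded sequence and changes to finitely many terms. This gives \eqref{eq:secondcondition} and completes the proof of Theorem~\ref{thm:second}.\qed

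\section{Proof of the universality theorem}
\label{sec:universal}

Now \Da\ holds with $\alpha<1$, and $\lambda<\infty$. Take $c_N=0$ and $q_N=N$, and write $g_N^a$ for the function $g_N$ built from a filter $a$. Fix $0<p_1<\alpha<p_2<1$. For a function $g$ that vanishes on $(-\infty,0)$ and has a limit at infinity, put
\[
\langle g\rangle=\sum_{\beta\in\{p_1,p_2\}}\Bigl(|g(\infty)|^\beta+\int_0^\infty|g(x)-g(\infty)|^\beta\dd x\Bigr).
\]
This functional is subadditive, and \eqref{eq:Potter} gives
\begin{equation}
\M_N(\Delta_tg)\le C(1+t)\langle g\rangle,\qquad t\ge0.
\label{eq:bracket}
\end{equation}

\subsection{Filters with a prescribed tempered kernel}

A unit coefficient at lag $u$ creates a jump $\e^{-su}$ in $A_s$. We replace it by a cluster of coefficients that creates a jump close to $(su)^k\e^{-su}$. The cluster also creates spikes, but these are small in $\ell^\beta$ for $\beta<1$.

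\begin{lemma}[Clusters]
\label{lem:cluster}
Fix an integer $k\ge0$. There are $\delta\in(0,1)$ and $C<\infty$ with the following property. For every integer $u\ge1$ there is a finitely supported sequence $\{\pi_u(j):j\ge0\}$ with $\sum_j|\pi_u(j)|\le2^ku$ such that, for all $s>0$ and $m\in\Z$,
\[
\sum_{0\le j\le m}\e^{-sj}\pi_u(j)=T_u(s)\1_{\{m\ge0\}}+D_{u,s}(m).
\]
Here $0\le T_u(s)\le(su)^k$, and $T_u(v/u)\to v^k$ as $u\to\infty$, uniformly for bounded $v>0$. The sequence $D_{u,s}$ is finitely supported, and
\[
\sum_m|D_{u,s}(m)|^\beta\le C(1+su)^ku^{1-\delta},\qquad\beta\in\{p_1,p_2\}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1/2)$ with $p_2<1-\gamma$, and put $w_i=\lceil u^{1-\gamma^i}\rceil$. Let $\pi^{(0)}$ be the unit mass at zero, and define
\[
\pi^{(i)}=\frac u{w_i}\bigl\{\pi^{(i-1)}-\pi^{(i-1)}(\cdot-w_i)\bigr\},\qquad\pi_u=\pi^{(k)}.
\]
Since $1\le u/w_i\le u^{\gamma^i}$ and $\sum_{i\ge1}\gamma^i\le1$, the bound on $\sum|\pi_u|$ holds. The tempered partial sums of $\pi^{(i)}$ are $T^{(i)}\1_{\{m\ge0\}}+D^{(i)}(m)$, where $T^{(0)}=1$, $D^{(0)}=0$, and
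\begin{align*}
T^{(i)}&=\frac u{w_i}(1-\e^{-sw_i})T^{(i-1)},\\
D^{(i)}(m)&=\frac u{w_i}\Bigl\{D^{(i-1)}(m)-\e^{-sw_i}D^{(i-1)}(m-w_i)+\e^{-sw_i}T^{(i-1)}\1_{\{0\le m<w_i\}}\Bigr\}.
\end{align*}
The assertions on $T_u=T^{(k)}$ follow because $w_i/u\to0$. Subadditivity of $|\cdot|^\beta$ gives
\[
\sum_m|D^{(k)}(m)|^\beta\le2^k(1+su)^k\sum_{i=1}^kw_i\prod_{l=i}^k\Bigl(\frac u{w_l}\Bigr)^\beta
\le C(1+su)^k\sum_{i=1}^ku^{1-\gamma^i+p_2\gamma^i/(1-\gamma)}.
\]
So we may take $\delta=\gamma^k\{1-p_2/(1-\gamma)\}$.
\end{proof}

\begin{lemma}[Realization over a range of scales]
\label{lem:realize}
Let $g\in C_c^1(0,\infty)$ and $\epsilon>0$. There are $\eta>0$ and $u_*<\infty$ with the following property. Let $\theta:(0,\infty)\to[0,1]$ have compact support, vanish on $(0,u_*]$, and satisfy $|\theta(u)-\theta(v)|\le\eta|\log(u/v)|$. Then there is a finitely supported filter $a$ such that
\[
|a_j|\le\epsilon(1+j)^3\quad(j\ge0),\qquad\langle g_N^a-\theta(N)g\rangle\le\epsilon\quad\text{for every }N\ge1.
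\]
\end{lemma}

\begin{proof}
Polynomials multiplied by $\e^{-\lambda x/2}$ are uniformly dense in $C_0[0,\infty)$ \citep{Stone1948}. Apply this to $\e^{\lambda x/2}g'(x)$ and integrate. It follows that $g$ can be approximated in $\langle\cdot\rangle$ by linear combinations of the functions
\[
f_k(x)=\int_0^x(\lambda v)^k\e^{-\lambda v}\dd v,\qquad x\ge0.
\]
The map $a\mapsto g_N^a$ is linear, so it suffices to prove the assertion with $f_k$ in place of $g$.

Let $u_n=\lceil\e^{\sqrt n}\rceil$ and $l_n=u_{n+1}-u_n$. Then $l_n/u_n\to0$, and $[x,2x]$ contains $O(\log x)$ of the points $u_n$. Define
\[
a_j=\sum_{n:\,u_n\le j}\theta(u_n)\,l_n\,\pi_{u_n}(j-u_n).
\]
This filter is finitely supported, vanishes for $j\le u_*$, and satisfies $|a_j|\le Cj^2$. The bound on $a_j$ therefore holds if $u_*$ is large. All constants and error terms below are uniform in $\theta$.

By Lemma~\ref{lem:cluster}, $g_N^a=\bar g_N+\check g_N$, where
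\[
\bar g_N(x)=\sum_{n:\,u_n\le Nx}\theta(u_n)\frac{l_n}N\e^{-\lambda_Nu_n}T_{u_n}(\lambda_N)
\]
and $\check g_N$ collects the terms $D_{u_n,\lambda_N}$. The function $\check g_N$ has compact support. Summing over dyadic ranges of $u_n$, we obtain for $\beta\in\{p_1,p_2\}$
\[
\int|\check g_N|^\beta\le CN^{-\delta}\sum_n\Bigl(\frac{u_n}N\Bigr)^{1+\beta-\delta}\e^{-cu_n/N}\le CN^{-\delta}\log N .
\]

The $n$th term of $\bar g_N$ is at most $C(l_n/N)\e^{-cu_n/N}$. Hence $|\bar g_N(\infty)-\bar g_N(x)|\le C\e^{-cx}$. Without the factors $\theta(u_n)$, the sum is a Riemann sum and converges uniformly to $f_k$. Replacing $\theta(u_n)$ by $\theta(N)$ changes it by at most
\[
C\sum_n\min\{1,\eta|\log(u_n/N)|\}\frac{l_n}N\e^{-cu_n/N}\le C\eta+o(1).
\]
Thus $\sup|\bar g_N-\theta(N)f_k|\le C\eta+o(1)$. Together with the exponential bound, this gives $\eta$ and $N_0$, independent of $u_*$, such that $\langle g_N^a-\theta(N)f_k\rangle\le\epsilon$ for $N\ge N_0$.

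Finally take $u_*\ge N_0$. For each of the finitely many $N<N_0$ we have $\theta(N)=0$ and
\[
\langle g_N^a\rangle\le\sum_{\beta\in\{p_1,p_2\}}\sum_{j>u_*}(1+j)\bigl(Cj^2\e^{-\lambda_Nj}\bigr)^\beta .
\]
This is at most $\epsilon$ if $u_*$ is large.
\end{proof}

\subsection{Approximation by moving averages}

For finite vectors $\mathbf v=(v_i)$ and $\mathbf t=(t_i)$ with $t_i\ge0$, put
\[
\Lambda_g(\mathbf v,\mathbf t)=\int\chi\Bigl(\sum_iv_i\Delta_{t_i}g\Bigr),\qquad
\Lambda_Y(\mathbf v,\mathbf t)=\log\E\exp\Bigl(\mathrm i\sum_iv_iY(t_i)\Bigr).
\]

\begin{lemma}[Density]
\label{lem:dense}
For $Y$ as in Theorem~\ref{thm:universal}, there are $\phi_m\in C_c^1(0,\infty)$ with $\Lambda_{\phi_m}\to\Lambda_Y$ pointwise.
\end{lemma}

\begin{proof}
The exponent $\chi$ is positively homogeneous of degree $\alpha$. It satisfies $\chi(u)+\chi(-u)=-c_Z|u|^\alpha$ with $c_Z>0$, and $|\chi(u)-\chi(u')|\le C|u-u'|^\alpha$. For $\xi$ in the linear span of $Y$, write $\|\xi\|=-\log\E\e^{\mathrm i\xi}$. This functional is subadditive because $\alpha<1$.

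Fix $m$, and let $K=m^2$. The increments $\xi_i=Y(i/m)-Y((i-1)/m)$ form a stationary sequence. For $n>K$, approximate the spectral measure of $(\xi_1,\ldots,\xi_n)$ \citep[Chapter~2]{ST1994} by a finitely supported measure. This gives vectors $y^1,\ldots,y^J\in\R^n$ such that
\[
\Bigl|\sum_{j=1}^J|w\cdot y^j|^\alpha-\Bigl\|\sum_{i=1}^nw_i\xi_i\Bigr\|\Bigr|\le\frac1n\qquad\text{whenever }\max_i|w_i|\le m.
\]
Write the blocks $y^1,-y^1,\ldots,y^J,-y^J$ in a row, separated by strings of $K$ zeros, and multiply by $(m/(c_Zn))^{1/\alpha}$. Call the resulting finite sequence $\{z_l:l\ge1\}$, and put $g(x)=\sum_{l\le mx}z_l$. The terms sum to zero, so $g$ has compact support in $(0,\infty)$.

Suppose that the $t_i\le m$ are multiples of $1/m$ and that $\sum|v_i|\le m$. Write $\sum_iv_iY(t_i)=\sum_{i=1}^Kw_i\xi_i$. On $[l/m,(l+1)/m)$ the function $\sum_iv_i\Delta_{t_i}g$ equals $\sum_iw_iz_{l+i}$. Pairing each block with its negative gives
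\[
\Lambda_g(\mathbf v,\mathbf t)=-\frac1n\sum_{l=1-K}^{n-1}\Bigl\|\sum_{i=1}^Kw_i\xi_{l+i}\1_{\{1\le l+i\le n\}}\Bigr\|+O(1/n).
\]
By stationarity, all but at most $2K$ terms equal $-\Lambda_Y(\mathbf v,\mathbf t)$. All terms are bounded by a constant depending only on $m$ and $Y$. So we can choose $n$ such that $|\Lambda_g-\Lambda_Y|\le1/m$ for all these $(\mathbf v,\mathbf t)$.

For general $t$, put $t'=\floor{mt}/m$. Then $\Delta_tg(x)-\Delta_{t'}g(x)$ is either zero or $\Delta_{1/m}g(x+t')$. Also
\[
\int|\Delta_{1/m}g|^\alpha\le C\bigl(\|Y(1/m)\|+1/m\bigr)\to0\qquad(m\to\infty).
\]
The H\"older bound on $\chi$ and the stochastic continuity of $Y$ now give $\Lambda_g\to\Lambda_Y$ pointwise as $m\to\infty$. It remains to choose $\phi_m\in C_c^1(0,\infty)$ with $\int|\phi_m-g|^\alpha\le1/m$.
\end{proof}

\subsection{Construction of the filter}

Translating $\phi_m$ does not change $\Lambda_{\phi_m}$. We may therefore assume that the support of $\phi_{m+1}$ lies at least $m$ units to the right of the support of $\phi_m$. Let $\eta_m$ and $u_*(m)$ be given by Lemma~\ref{lem:realize} for $g=\phi_m$ and $\epsilon=2^{-m}$.

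Put $\phi_{m,N}(x)=\phi_m(x_N)$ and $Y_{m,N}(t)=I_N(\Delta_{t_N}\phi_{m,N})$. The function $\phi_m$ is uniformly continuous with compact support, and $N\log\varphi(\cdot/B_N)\to\chi$ locally uniformly. After increasing $u_*(m)$, we therefore have, for all $N\ge u_*(m)$,
\begin{equation}
\langle\phi_{m,N}-\phi_m\rangle\le\frac1m,\qquad
\Bigl|\log\E\exp\Bigl(\mathrm i\sum_iv_iY_{m,N}(t_i)\Bigr)-\Lambda_{\phi_m}(\mathbf v,\mathbf t)\Bigr|\le\frac1m,
\label{eq:stage}
\end{equation}
whenever the number of terms and all $|v_i|$ and $t_i$ are at most $m$.

Choose numbers $n_m\ge u_*(m)$ increasing to infinity so fast that both $\log(n_{m+1}/n_m)$ and $\log(n_{m+2}/n_{m+1})$ exceed $1/(\alpha\eta_m)$. Let $\theta_m^\alpha$ be the tent function of $\log u$ with support $[n_m,n_{m+2}]$ and value one at $n_{m+1}$. Since $1/\alpha>1$, the function $\theta_m$ satisfies the hypotheses of Lemma~\ref{lem:realize}. Let $a^{(m)}$ be the resulting filter, and put $a=\sum_{m\ge1}a^{(m)}$. Then $|a_j|\le(1+j)^3$, and
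\[
\Bigl\langle g_N^a-\sum_m\theta_m(N)\phi_m\Bigr\rangle\le\sum_m\bigl\langle g_N^{a^{(m)}}-\theta_m(N)\phi_m\bigr\rangle .
\]
The $m$th term on the right is at most $2^{-m}$. It tends to zero as $N\to\infty$, because $a^{(m)}$ and $\theta_m$ have bounded supports. So the sum tends to zero.

Let $m=m(N)$ satisfy $n_{m+1}\le N<n_{m+2}$. Only $\theta_m(N)$ and $\theta_{m+1}(N)$ can be nonzero, and their $\alpha$th powers add up to one. By \eqref{eq:null}, \eqref{eq:bracket} and \eqref{eq:stage},
\[
\frac{S_N(t)}{NB_N}=\theta_m(N)Y_{m,N}(t)+\theta_{m+1}(N)Y_{m+1,N}(t)+o_{\Pp}(1).
\]
On any bounded time interval, the two processes on the right eventually involve disjoint sets of innovations. By \eqref{eq:stage}, the logarithm of the characteristic function of their sum at $(\mathbf v,\mathbf t)$ is
\[
\theta_m(N)^\alpha\Lambda_{\phi_m}(\mathbf v,\mathbf t)+\theta_{m+1}(N)^\alpha\Lambda_{\phi_{m+1}}(\mathbf v,\mathbf t)+o(1).
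\]
This converges to $\Lambda_Y(\mathbf v,\mathbf t)$ by Lemma~\ref{lem:dense}, which proves Theorem~\ref{thm:universal}.\qed

\subsection{Comments on the remaining cases}

The theorems concern finite-dimensional distributions only. Weak tempering, $N\lambda_N\to0$, is not covered, since \eqref{eq:tail} then gives no control of the remote past. Tail index exactly one falls between Theorems~\ref{thm:classification} and~\ref{thm:universal}. Finally, the proof of Theorem~\ref{thm:classification} shows that the innovations are attracted to a stable law along a subsequence. We do not know whether they must belong to its domain of attraction.

\end{document}
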